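\documentclass[preprint,12pt]{elsarticle}

\usepackage{enumitem}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ceiling}[1]{\left\lceil #1 \right\rceil}
\newcommand{\up}[1]{\langle #1 \rangle}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\begin{frontmatter}

\title{A Simpler Streaming Approximation Scheme for Total Completion Time on a Fixed Number of Machines with Varying Capacity Bounded Away from Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider total completion time on a fixed number of parallel machines whose processing capacities vary over time but never drop below a given $\alpha_0>0$. Fu, Huo and Zhao showed that a streaming algorithm can find a $(1+\epsilon)$-approximation of the optimal value in one pass over the jobs, and a corresponding schedule in two passes. We give a short, self-contained proof of both results within their time and space bounds. As in their analysis, the capacity profiles are known in advance and are evaluated at unit cost. We pack jobs of equal rounded length into a few bundles, by a rule of Jones and Carlsson that introduces no error. The approximate value is then the length of a shortest path, and a single estimate on machine loads gives the approximation ratio.
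\end{abstract}

\end{frontmatter}

\section{Introduction}

Scheduling with a resource whose supply changes over time goes back at least to the 1980 paper of Baker and Nuttle~\cite{bn80}. In 2016, Hall, Leung and Li~\cite{hll16} arrived at a model of this kind through multitasking: routine duties take a share of a team's effort in certain periods, and the primary jobs advance more slowly in those periods.

In 2022, Fu, Huo and Zhao~\cite{fhz} considered parallel machines of varying capacity when the jobs are too numerous to store. Assuming a positive lower bound on the capacities, they obtained a streaming approximation scheme for total completion time. Most of their analysis follows the errors that arise when job counts, machine loads and partial objective values are all approximated together. In this paper we reprove their result with an algorithm that approximates neither the counts nor the objective values. Only lengths of work are rounded, and always upward.

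\subsection{Problem Definition}

The jobs $j\in N=\{1,\dots,n\}$ have processing times $p_j\ge1$, with maximum $p_{max}$ and sum $P$. Each job must run without interruption on one of the machines $M_1,\dots,M_m$, where $m$ is a constant. For machine $M_i$, the time axis $[0,\infty)$ is divided into $l_i$ intervals. In the $k$-th of them the machine performs $\alpha_{i,k}$ units of work per unit of time, where $0<\alpha_0\le\alpha_{i,k}\le1$. We write $C_j$ for the completion time of job $j$, and $\OPT$ for the minimum of $\sum_j C_j$. The machines are known in advance, and the processing times arrive as a stream. The problem is denoted by $P_m,\alpha_{i,k}\ge\alpha_0\mid stream\mid\sum C_j$ in~\cite{fhz}.

Let $f_i(w)$ be the time at which $M_i$, if kept busy from time $0$, has performed $w$ units of work. Our error analysis uses only that
\begin{equation}\label{eq:f}
f_i(w)\ge w
\qquad\text{and}\qquad
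0\le f_i(u)-f_i(w)\le\frac{u-w}{\alpha_0}
\qquad(0\le w\le u).
\end{equation}

We use a unit-cost random access machine, with logarithms, powers and ceilings among its operations and with memory initially zero. Space is measured in stored numbers. The bounds of~\cite{fhz} do not involve the $l_i$: the capacity profiles are not charged as space, and the total completion time
\[
F_i(w,s,b)=\sum_{r=1}^{b}f_i(w+rs)
\]
of $b$ jobs of length $s$ appended to a load $w$ is implicitly evaluated in one step. We count in the same way. (A direct evaluation sums one arithmetic series for each linear piece of $f_i$. Charging for it multiplies the running times after the first pass by $O(\max_i l_i)$.) In complexity bounds $\log x$ stands for $\max\{1,\log_2x\}$, and our hidden constants depend only on $m$.

\subsection{Literature Review}

We begin with work in which the whole input is stored. Besides~\cite{bn80,hll16}, Fu, Huo and Zhao~\cite{fhz-offline} treated parallel machines. They showed that total completion time cannot be approximated for arbitrary capacities unless $P=NP$, and gave an approximation scheme under lower bounds on the capacities. Replacing a machine of varying speed by a cost function $f_i$ of the work done is a standard device; see Megow and Verschae~\cite{mv18}. So is thinning out the states of a dynamic program by rounding; see Sahni~\cite{s76} and Woeginger~\cite{w00}.

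Jones and Carlsson~\cite{jc19} found a smallest partition of an integer whose parts can be merged into any prescribed partition with at most $m$ parts. They proposed it as a way to turn splittable demands into unsplittable ones, and Jones, Yu and Carlsson~\cite{jyc25} applied it to vehicle routing. Our Lemma~\ref{lem:bundle} is the easy half of their result, and we include its proof.

In the data stream model, Cormode and Vesel\'y~\cite{cv19} studied bin packing and vector scheduling, and Fu, Huo and Zhao~\cite{fhz-makespan} studied makespan under varying capacity. The closest work is~\cite{fhz}, which contains the only earlier proof of our theorems that we know of. We keep its two stages, its geometric rounding of processing times, its threshold of order $\epsilon\alpha_0p_{max}/n^2$ for small jobs, and its use of counters in the second pass. Merging the lowest buckets of a geometric histogram, as we do with the small jobs, is also the way DDSketch~\cite{mrl19} limits its memory.

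\subsection{New Contribution}

Our contribution is a simpler proof of the one-pass and two-pass theorems of~\cite{fhz} (Theorems 11 and 12 there). It differs from the original in three ways.

\begin{itemize}
\item The algorithm of~\cite{fhz} tries approximate distributions of each group of equal jobs, so its analysis must bound the cost of surplus jobs on a machine. Bundles realize every distribution exactly. The $(\delta,m)$-partitions, the $\delta_k$-close schedules and the estimates for surplus jobs are no longer needed.
\item We do not prune similar schedules, and so we need no induction on the costs of surviving schedules. We solve a shortest path problem exactly, and bound the length of one path.
\item A single array handles all four cases of advance knowledge considered in~\cite{fhz}. The small jobs form an ordinary group, and need not be removed and reinserted.
\end{itemize}
As a by-product, the update time is $O(1)$ in all four cases, and our bound for the final computation does not depend on the processing times.

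\section{A Simpler PTAS for $P_m,\alpha_{i,k}\ge\alpha_0\mid stream\mid\sum C_j$}

Fix $\epsilon\in(0,1]$, and put
\[
\tau=\frac{\epsilon\alpha_0}{5},\qquad \lambda=\log\frac{n}{\epsilon\alpha_0}.
\]
The algorithm works as follows.
\begin{itemize}
\item[] \textbf{Stage 1:} Read the stream and count the jobs of each rounded length.
\item[] \textbf{Stage 2:} Bundle the rounded jobs and find a shortest path that assigns the bundles to the machines.
\end{itemize}

\subsection{Stage 1: Building the Sketch}

\begin{definition}
The {\bf level} of job $j$ is the integer $\ceiling{\log_{1+\tau}p_j}\ge0$. Let $k_1$ be the largest level, let $D(x)=\ceiling{\log_{1+\tau}(2x^2/\tau)}$, and let $k_0=k_1-D(n)$. For $k_0<k\le k_1$, {\bf group} $k$ consists of the jobs of level $k$. Group $k_0$ consists of all other jobs. A job $j$ in group $k$ has {\bf rounded length} $q_j=(1+\tau)^k$. The {\bf sketch} lists the number $n_k$ of jobs in each group $k$.
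\end{definition}

There are $K=D(n)+1=O(\lambda/\tau)$ groups, some possibly empty. The group index of job $j$ is a nondecreasing function of $p_j$. Since $(1+\tau)^{k_1}\le2p_{max}$, we have $(1+\tau)^{k_0}\le\tau p_{max}/n^2$. Hence every job satisfies
\begin{equation}\label{eq:q}
p_j\le q_j\le(1+\tau)p_j+\frac{\tau p_{max}}{n^2}.
\end{equation}

An upper bound $n'\ge n$ may be available in advance. If it is not, we set $n'=D(n')=\infty$ and read $k\bmod\infty$ as $k$.

\medskip
{\noindent\bf Algorithm for building the sketch}
\begin{enumerate}[label={\arabic*.}]
\item Let $R=D(n')$. Each cell of an array $A$ holds a pair (label, count), initially $(0,0)$.
\item For each job in the stream, compute its level $k$, update $n$ and $k_1$, and let $(h,c)$ be the content of $A[k\bmod R]$.
\begin{enumerate}[label*={\alph*.}]
\item If $k=h$, replace this content by $(k,c+1)$.
\item If $k>h$, replace it by $(k,1)$.
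\end{enumerate}
\item After the stream, for $k_0<k\le k_1$, let $n_k$ be the count in $A[k\bmod R]$ if $k\ge0$ and that cell has label $k$. Otherwise let $n_k=0$. Finally, let $n_{k_0}=n-\sum_{k>k_0}n_k$.
\end{enumerate}

\begin{lemma}\label{lem:sketch}
The algorithm computes the sketch. While reading the stream it uses $O(1)$ time per job and
$O\bigl(\frac1{\epsilon\alpha_0}\min\{\log\frac{n'}{\epsilon\alpha_0},\log p_{max}\}\bigr)$
space. Step~3 takes $O(K)$ time and space.
\end{lemma}

\begin{proof}
At all times, a cell that has been visited holds the largest level sent to it and the number of jobs of that level read so far. If $k>k_0$, then $k+R>k_0+D(n)=k_1$, so no level larger than $k$ is sent to the cell of $k$. Thus Step~3 is correct. Only the first $\min\{R,k_1+1\}$ cells are used, which gives the space bound. The time bounds are immediate.
\end{proof}

\subsection{Stage 2: Computing the Approximate Value from the Sketch}

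We cut each group into {\bf bundles} by the following rule: while $r>0$ jobs remain, put $\ceiling{r/m}$ of them into a new bundle. For example, with $m=3$, a group of $10$ jobs gives bundles of $4,2,2,1,1$ jobs. Nothing is lost by keeping each bundle on one machine.

\begin{lemma}[Jones and Carlsson~\cite{jc19}]\label{lem:bundle}
A group of $b\ge1$ jobs gives at most $1+m\ln b$ bundles. For any nonnegative integers $x_1,\dots,x_m$ with sum $b$, these bundles can be assigned to the machines so that each $M_i$ receives exactly $x_i$ jobs.
\end{lemma}

\begin{proof}
After $t$ bundles have been formed, at most $b(1-1/m)^t\le be^{-t/m}$ jobs remain. This is less than $1$ once $t>m\ln b$. For the second claim, some $x_i$ is at least $\ceiling{b/m}$. Give the first bundle to $M_i$, subtract its size from both $x_i$ and $b$, and repeat until $b=0$.
\end{proof}

List the bundles of all groups in nondecreasing order of group index. Let $B$ be their number, and let bundle $t$ consist of $b_t$ jobs of rounded length $s_t$. These numbers are determined by the sketch, and $B\le K(1+m\ln n)$. Put $\rho=e^{\tau/B}$. For $w>0$, let $\up{w}$ be the smallest integer power of $\rho$ that is at least $w$, so that $w\le\up{w}<\rho w$.

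\medskip
{\noindent\bf Algorithm for finding the value $V$}
\begin{enumerate}[label={\arabic*.}]
\item Start a layered graph with the single vertex $(0,\dots,0)\in\mathbb R^m$ in layer $0$.
\item For $t=1,\dots,B$, for each vertex $L=(L_1,\dots,L_m)$ in layer $t-1$, and for each machine $M_i$:
\begin{enumerate}[label*={\alph*.}]
\item Let $L'$ be $L$ with $L_i$ replaced by $\up{L_i+b_ts_t}$. Put $L'$ in layer $t$ unless it is there already.
\item Add an arc from $L$ to $L'$ of length $F_i(L_i,s_t,b_t)$.
\end{enumerate}
\item Find a shortest path from layer $0$ to layer $B$, and return its length $V$.
\end{enumerate}

Paths from layer $0$ to layer $B$ correspond to assignments of the bundles to the machines. We think of the arc in Step~2 as reserving on $M_i$ the $b_t$ intervals of work
\[
[\,L_i+(r-1)s_t,\ L_i+rs_t\,],\qquad r=1,\dots,b_t,
\]
which we call {\bf slots}. A path reserves exactly $n_k$ slots for group $k$. Its slots on a machine follow one another without overlap, because loads are rounded up. A slot on $M_i$ with right end $u$ contributes $f_i(u)$ to the length of the path.

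The gaps that rounding leaves between the slots are small. Fix a path and a machine $M_i$, and let $z$ be the total length of the slots reserved on $M_i$ by the first $t$ arcs. Then the vertex $L$ of the path in layer $t$ satisfies
\begin{equation}\label{eq:load}
z\le L_i\le\rho^tz\le e^\tau z .
\end{equation}
This holds for $t=0$. An arc for another machine changes neither $z$ nor $L_i$. An arc that adds work $x$ to $M_i$ gives $z+x\le\up{L_i+x}\le\rho(\rho^tz+x)\le\rho^{t+1}(z+x)$, which proves~\eqref{eq:load}.

\begin{lemma}\label{lem:approx}
$\OPT\le V\le(1+\epsilon)\OPT$.
\end{lemma}

\begin{proof}
Take a shortest path and give each job its own slot of its group. If job $j$ gets the slot $[y,y+q_j]$ on $M_i$, start it there at time $f_i(y)$. It ends at time $f_i(y+p_j)\le f_i(y+q_j)$. The schedule is therefore feasible, and its total completion time is at most $V$.

For the upper bound, take an optimal schedule in which every machine runs its jobs in nondecreasing order of processing time, without idling. Such a schedule exists: the $r$-th job on $M_i$ cannot end before $f_i(w)$, where $w$ is the total length of the $r$ shortest jobs on $M_i$, and this order attains all these bounds. Let $i(j)$ be the machine of job $j$. Let $w_j$ be the total processing time of $j$ and its predecessors on that machine, and let $v_j$ be their total rounded length. Then $\OPT=\sum_jf_{i(j)}(w_j)$. With $W=\sum_jw_j$, we get from \eqref{eq:f} and \eqref{eq:q} that
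\[
p_{max}\le W\le\OPT,\qquad w_j\le v_j\le(1+\tau)w_j+\frac{\tau p_{max}}{n}.
\]

By Lemma~\ref{lem:bundle}, some path gives each machine as many slots of each group as it has jobs of that group in this schedule. On each machine, both the jobs and the slots come in nondecreasing order of group index, so the $r$-th job and the $r$-th slot belong to the same group. Let $u_j$ be the right end of the slot matched in this way with job $j$. In the notation of~\eqref{eq:load}, taken just before the arc that reserves this slot, we have $u_j=L_{i(j)}+x$ and $v_j=z+x$ for some $x>0$. Hence $w_j\le v_j\le u_j\le e^\tau v_j$, and
\[
\sum_ju_j\le e^\tau\bigl((1+\tau)W+\tau p_{max}\bigr)\le e^\tau(1+2\tau)W\le e^{3\tau}W\le(1+\epsilon\alpha_0)W .
\]
The last step uses $e^{3a/5}\le2^a\le1+a$ for $a=\epsilon\alpha_0\in(0,1]$. Now \eqref{eq:f} gives
\[
V\le\sum_jf_{i(j)}(u_j)\le\OPT+\frac1{\alpha_0}\sum_j(u_j-w_j)\le\OPT+\epsilon W\le(1+\epsilon)\OPT .\qedhere
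\]
\end{proof}

\begin{lemma}\label{lem:time}
Stage 2, including the recovery of a shortest path, takes
$O\bigl((\lambda/\tau)^{2m+1}(\log n)^{m+1}\bigr)$
time and space. For $m=1$ it takes $O(\lambda/\tau)$ time and space.
\end{lemma}

\begin{proof}
By~\eqref{eq:load}, a nonzero coordinate of a vertex is a power of $\rho$ between $(1+\tau)^{k_0}$ and $e^\tau n(1+\tau)^{k_1}$. The ratio of these limits is $O(n^3/\tau)$, and $\ln\rho=\tau/B$. So a coordinate takes at most $G=O(B\lambda/\tau)$ values. Store each layer in an array of size $G^m$, and record for each vertex its distance from layer $0$ and a best incoming arc. Since $m$ arcs leave each vertex, going through the layers in order takes $O(BG^m)$ time and space. Now substitute $B=O((\lambda/\tau)\log n)$. For $m=1$, each nonempty group is one bundle. The graph is then a single path with at most $K$ arcs, and the arrays are not needed.
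\end{proof}

Lemmas~\ref{lem:sketch}, \ref{lem:approx} and~\ref{lem:time} together prove the main theorem.

\begin{theorem}\label{thm:one}
Let $m$ be fixed and let $\epsilon,\alpha_0\in(0,1]$. In the model of Section~1.1, the problem $P_m,\alpha_{i,k}\ge\alpha_0\mid stream\mid\sum C_j$ has a deterministic one-pass algorithm that returns a value $V$ with $\OPT\le V\le(1+\epsilon)\OPT$ and has the following complexity.
\begin{enumerate}
\item With no advance knowledge of the jobs, it reads the stream with $O(1)$ update time in $O\bigl(\frac1{\epsilon\alpha_0}\log p_{max}\bigr)$ space.
\item Given $n'$ with $n\le n'\le c_1n$, it reads the stream with $O(1)$ update time in
$O\bigl(\frac1{\epsilon\alpha_0}\min\{\log n+\log\frac{c_1}{\epsilon\alpha_0},\ \log p_{max}\}\bigr)$ space.
\item After the stream, it computes $V$ in time and space
\[
O\Bigl(\bigl(\tfrac1{\epsilon\alpha_0}\log\tfrac n{\epsilon\alpha_0}\bigr)^{2m+1}(\log n)^{m+1}\Bigr).
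\]
For $m=1$, time and space $O\bigl(\frac1{\epsilon\alpha_0}\log\frac n{\epsilon\alpha_0}\bigr)$ suffice.
\end{enumerate}
\end{theorem}

We check that this contains all five items of~\cite[Theorem~11]{fhz}. The first four concern the stream. Our part~1 gives their items~2 and~4, in which $n'$ is unknown, and our part~2 gives their items~1 and~3. The estimate of $p_{max}$ supplied in their items~1 and~2 is not needed.

Their fifth item concerns the final computation. Put $\eta=1/(\epsilon\alpha_0)$ and $H=\log\frac P{\alpha_0}\cdot\log\frac{nP}{\alpha_0}$. For fixed $m$, their bounds are
\[
O\bigl(\eta^{6m-1}\lambda^{3m}(\log n)^{m-1}H^m\bigr)\ \text{time}
\qquad\text{and}\qquad
O\bigl(\eta^{4m}\lambda^{2m}H^m\bigr)\ \text{space}.
\]
(Their theorem absorbs the factor $\eta^{4m}$, which comes from their Lemma~10, into the constant.) Our bound is $O(\eta^{2m+1}\lambda^{2m+1}(\log n)^{m+1})$. Since $P\ge n$, we have $H\ge(\log n)^2$, so this is within their time bound for every $m\ge1$. Since $\lambda=O(\eta\log n)$, it is also $O(\eta^{2m+2}\lambda^{2m}(\log n)^{m+2})$, which is within their space bound for $m\ge2$. For $m=1$, so is $O(\eta\lambda)$.

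A second pass turns the slots into a schedule.

\begin{theorem}\label{thm:two}
Under the assumptions of Theorem~\ref{thm:one}, there is a two-pass algorithm that outputs a schedule of total completion time at most $V\le(1+\epsilon)\OPT$. The first pass and the computation after it obey the bounds of Theorem~\ref{thm:one}. The second pass uses $O(1)$ time per job and $O\bigl(\frac m{\epsilon\alpha_0}\log\frac n{\epsilon\alpha_0}\bigr)$ space.
\end{theorem}

\begin{proof}
Let $x_{i,k}$ be the number of slots of group $k$ on $M_i$ along the shortest path. Close the gaps by moving the slots to the left. The slots of group $k$ on $M_i$ then begin at $y_{i,k}=\sum_{h<k}x_{i,h}(1+\tau)^h$. Keep only $k_0$ and the $2mK$ numbers $x_{i,k}$ and $y_{i,k}$.

When a job of group $k$ is read in the second pass, choose $i$ with $x_{i,k}>0$. Such an $i$ exists because initially $\sum_ix_{i,k}=n_k$. Output the machine $M_i$ and the starting time $f_i(y_{i,k})$. Then decrease $x_{i,k}$ by $1$ and increase $y_{i,k}$ by $(1+\tau)^k$. Each job gets its own slot of its group, and no slot has moved to the right. As in the first paragraph of the proof of Lemma~\ref{lem:approx}, the schedule is feasible and has total completion time at most $V$.
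\end{proof}

\section{Conclusions}

We have reproved the streaming approximation scheme of Fu, Huo and Zhao for a fixed number of machines with capacities at least $\alpha_0$. With bundles, a path can reproduce the job counts of an optimal schedule exactly, so the two can be compared job by job. The varying capacities enter this comparison only through~\eqref{eq:f}.

If some machine may slow down arbitrarily, the last inequality in~\eqref{eq:f} fails, and a slight increase of a load can be very costly. Our argument therefore does not answer the question, raised in~\cite{fhz}, of whether a streaming approximation scheme exists in that case.

\end{document}
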